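# Smoothed Market Equilibria: Locality and Exact Computation in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods compute Fisher market equilibria with cheap, parallel iterations, but their linear convergence rates depend on condition numbers of the instance. We ask whether a typical large market can be solved exactly in a number of iterations that barely grows with its size. We consider linear and quasi-linear buyers, an arbitrary valuation graph and arbitrary budgets, and we perturb valuations and supplies by relative noise of size $\sigma$. We prove three results, each with high probability. Every tree of the equilibrium spending forest has diameter $\tilde O(\sigma^{-6})$. Every price is determined exactly by a neighborhood of radius $\tilde O(\sigma^{-6})$, however the rest of the market is changed. Finally, a preconditioned gradient method finds the exact equilibrium with work $\tilde O(\sigma^{-6}\,\mathrm{nnz}(v))$ and parallel depth $\tilde O(\sigma^{-6})$. The first two statements fail without noise, and the third would then cover bipartite perfect matching. The proofs rest on an exact formula for the joint law of a regularized equilibrium and a random rooted forest.

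## 1 Introduction

Fisher markets are used to divide goods fairly and to pace budgets in advertising auctions [9]. These applications are large, so an algorithm should do little more than read the data, and it should do so in parallel. With this motivation, Gao and Kroer [13] proved that projected gradient converges linearly on the associated convex programs, and they tested it on random markets. Their rates involve Hoffman constants, which leaves open how the number of iterations must grow with the market. We show that polylogarithmic growth is achievable once the data contain a little noise.

**Market equilibrium.** There are $n$ buyers and $m$ goods in unit supply, and $N=n+m$. Buyer $i$ has budget $B_i$. The pairs with valuation $v_{ij}>0$ form the edge set $E$ of a bipartite graph without isolated vertices, so $|E|=\mathrm{nnz}(v)$.

Each buyer is either linear or quasi-linear (QL). A QL buyer may also keep money. We treat money as an option $0$ with $v_{i0}=p_0=1$, and let $E^+$ be $E$ together with these edges $i0$. An *equilibrium* consists of prices $p$ and bids $b\ge0$ on $E^+$ satisfying:

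- *Buyer optimality*: $\sum_{j\ge0}b_{ij}=B_i$, and $b_{ij}>0$ only if $j$ maximizes $v_{ij}/p_j$.
- *Market clearance*: $\sum_i b_{ij}=p_j$ for every good $j\ge1$.

The allocation is $b_{ij}/p_j$. In terms of $q=\log p$, these are the optimality conditions for the strictly convex Eisenberg–Gale dual $\sum_{j\ge 1} \mathrm e^{q_j}+\sum_iB_i\max_j(\log v_{ij}-q_j)$ [5, 11]. Hence the equilibrium prices $p^*$ are unique.

**Smoothed markets.** We follow the model of Spielman and Teng [25]. An adversary chooses the graph, the buyer types, and numbers $B_i,a_{ij}\in[1/R,R]$. Then
$$v_{ij}=a_{ij}\exp(\xi_{ij}+\zeta_j),\qquad ij\in E,$$
where all $\xi_{ij},\zeta_j$ are independent $\mathcal N(0,\sigma^2)$ and $0<\sigma\le1$. The factor $\mathrm e^{\zeta_j}$ is a perturbation of the supply of good $j$, written after renormalizing that supply to one. Budgets are not perturbed, so equal incomes are covered.

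Let $Z=NR/\sigma$. *With high probability* means with probability at least $1-Z^{-c}$, for any fixed $c$. Hidden constants depend only on $c$, and $\tilde O$ hides powers of $\log Z$.

**Algorithms for large markets.** Proportional response [2, 13, 27] and accelerated price adjustment [5] have iteration bounds polynomial in $1/\epsilon$. The linear rates in [13, 16] depend on the instance. For linear programs, such constants have been replaced by polynomials in the dimension and the circuit imbalance [8].

Exact equilibria can be found in strongly polynomial time [20]. Shmyrev's program [24] is a convex flow problem, and these can be solved to high accuracy in almost-linear time [6]; see [26] for nearly linear time with linear costs. These algorithms are sequential. In parallel, minimum-cost flow can be solved with work $\tilde O(|E|+N^{1.5})$ and depth $\tilde O(\sqrt N)$ [3]. Smoothed analyses of interior-point methods [10] and belief propagation [4] also give iteration bounds polynomial in $N$.

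The worst case contains a well-known obstacle. With $n=m$, linear buyers, unit budgets and $0/1$ valuations, all prices equal one exactly when the graph has a perfect matching. To our knowledge, no algorithm decides this with nearly linear work and polylogarithmic depth.

**Locality.** Kakade et al. [14] bound prices in network economies by those of truncated markets. Rebeschini and Tatikonda [23] prove decay of correlations for smooth, strongly convex flow problems on expanders. For random discrete problems, decay of correlations is known under restrictions on the degrees or the graph structure [12, 15]. Our results need no such restriction.

**Summary of contributions.** For every smoothed market, the following hold with high probability.

- All trees of the equilibrium spending forest have diameter $O(\sigma^{-6}\log^7Z)$ (Theorem 2).
- No change to the market beyond distance $O(\sigma^{-6}\log^7Z)$ from a good affects its price or its allocation (Theorem 3).
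- The exact equilibrium can be computed with work $\tilde O(\sigma^{-6}|E|)$ and depth $\tilde O(\sigma^{-6})$ (Theorem 4).

All three follow from one estimate, Theorem 1. We change variables from the noise to the equilibrium, as in the Kac–Rice method, and find that the Jacobian is a sum over rooted forests. Any long path in such a forest can be cut at a small cost in probability. This step adapts the finite-energy argument of percolation theory [19] and the two-sided shifts used to prove the Mermin–Wagner theorem [22].

**Notation.** A vertex $u$ is a buyer or a good, and distances are measured in $E$. The *mass* of a vertex is $\mu_i=B_i$ or $\mu_j=p_j$. The *capacity* of $e=ij\in E$ is $c_e=\min\{B_i,p_j\}$. We write $\varphi$ for the $\mathcal N(0,\sigma^2)$ density. All proofs are in the Appendix.

## 2 Equilibria as random forests

Let $\Lambda=C_0\log Z$ for a large constant $C_0$. Split each noise variable into two independent Gaussians, the second with standard deviation $\sigma/(10\sqrt\Lambda)$. Condition on the first parts and absorb them into $a$. Except with probability $O(N^2\mathrm e^{-\Lambda})$, this multiplies $R$ by at most $\mathrm e^{3\sqrt\Lambda}$. Keeping $\Lambda$ and renaming $R$ and $\sigma$, we may therefore assume
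$$\sigma\le \frac1{10\sqrt\Lambda},\qquad \frac{\Lambda NR}{\sigma}\le \mathrm e^{\Lambda/100}.\tag{1}$$
We work under (1), except that Theorems 2–4 are stated in the original parameters. Set
$$\delta=\sigma/\sqrt\Lambda,\qquad \ell=2\lceil300/\delta^2\rceil,\qquad \alpha=\delta/\ell,\qquad \eta_0=\alpha/\Lambda .$$
Thus $\delta$ is the original noise level divided by $10\Lambda$. Let $\mathcal E$ be the event that all $|\xi_e|,|\zeta_j|\le\sigma\sqrt{2\Lambda}$. This bound is below $0.15$, and $\Pr(\mathcal E^c)=O(N^2\mathrm e^{-\Lambda})$.

**Regularized equilibria.** We use the usual entropic smoothing (see, e.g., [5]). For $0<\eta\le1$, and with $q_0=0$, define
$$y_i(q)=\eta\log\sum_{j:\,ij\in E^+}\mathrm e^{(\log v_{ij}-q_j)/\eta},\qquad s_{ij}=q_j+y_i-\log v_{ij},\qquad b_{ij}=B_i\mathrm e^{-s_{ij}/\eta}.$$
The *slacks* $s_{ij}$ are nonnegative, and each buyer's bids sum to her budget. We call $q$ an *$\eta$-equilibrium* if $\sum_ib_{ij}=\mathrm e^{q_j}$ for all goods. Equivalently, $q$ is a fixed point of
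$$T_j(q)=\frac{\eta}{1+\eta}\log\sum_iB_i\,\mathrm e^{(\log v_{ij}-y_i(q))/\eta}.\tag{2}$$

**Lemma 1.**

1. *The map $T$ is order preserving and contracts the $\ell_\infty$ norm by the factor $1/(1+\eta)$. Hence there is a unique $\eta$-equilibrium $q^\eta$.*
2. *Deleting a good weakly raises the other prices and weakly lowers every $y_i$. Lowering a budget by $\Delta$, possibly to zero, weakly lowers all prices, by at most $\Delta$ in total.*
3. *On $\mathcal E$, we have $1/(4NR^3)\le\mu_u\le NR$ and $|q_j|,|y_i|\le\Lambda$.*
4. *As $\eta\to0$, the prices converge to $p^*$, and every limit point of the bids is an equilibrium bid vector.*

The pair $(q^\eta,y(q^\eta))$ minimizes
$$\Psi_\eta(q,y)=\sum_{j\ge1}\mathrm e^{q_j}+\sum_iB_iy_i+\eta\sum_{ij\in E^+}B_i\,\mathrm e^{(\log v_{ij}-q_j-y_i)/\eta}.$$
At the minimizer, put
$$\lambda=\sqrt{1+\eta},\qquad k_e=b_e/\eta,\qquad g_u=\frac{\mu_u}{1+\lambda}+k_{u0}\ \ge\ \frac{\mu_u}3,$$
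where $k_{u0}=0$ unless $u$ is a QL buyer. The Hessian $H$ has entries $H_{jj}=\lambda^2p_j/\eta$, $H_{ii}=B_i/\eta$ and $H_{ij}=k_{ij}$.

Let $M$ be the Laplacian of $E$ with conductances $k_e$, plus $\mathrm{Diag}(g)$. Since $\eta=\lambda^2-1$, we have $M_{uu}=\lambda\mu_u/\eta$. Therefore
$$SHS=\lambda M,\tag{3}$$
where $S$ is diagonal with entries $1$ on goods and $-\lambda$ on buyers.

**The random forest.** A *rooted forest* is a spanning forest with edges in $E$ and one root in each tree. Single vertices count as trees. Given the market, draw a rooted forest $F$ with probability proportional to
$$\mathrm{wt}(F)=\prod_{e\in F}k_e\prod_{u\text{ root}}g_u .$$
Equivalently, join each $u$ to a ground vertex with conductance $g_u$ and draw a weighted random spanning tree. We use three theorems of Kirchhoff (see [17, Chapter 4]).

- **(K1)** $\det M=\sum_F\mathrm{wt}(F)$.
- **(K2)** The probability that $ij\in F$ is $k_{ij}$ times the effective resistance between $i$ and $j$. In particular, it is at most $k_{ij}(1/g_i+1/g_j)$.
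- **(K3)** When a unit current is sent from $u$ to the ground, the current on an edge equals the expected signed number of times that the path from $u$ to its root crosses this edge.

Let $\theta_j=q_j-\zeta_j$. We describe the $\eta$-equilibrium by $(\theta,y,b)$, where $b\in\mathbb R^E_{>0}$ satisfies
$$\sum_{j\ge1}b_{ij}+\mathbf 1\{i\text{ is QL}\}\,B_i\mathrm e^{-y_i/\eta}=B_i\quad\text{for all }i.\tag{4}$$
The noise is recovered from $p_j=\sum_ib_{ij}$ and
$$\xi_{ij}=\theta_j+y_i+\eta\log(b_{ij}/B_i)-\log a_{ij},\qquad \zeta_j=\log p_j-\theta_j.\tag{5}$$

**Lemma 2.** *Use (4) to eliminate one bid per buyer. With respect to Lebesgue measure in the remaining coordinates, $(F,\theta,y,b)$ has density*
$$\rho(F,\theta,y,b)=\lambda^{m-n}\,\mathrm{wt}(F)\prod_{e\in E}\frac{\varphi(\xi_e)}{k_e}\prod_{j\ge1}\frac{\varphi(\zeta_j)}{p_j}.$$

Every factor of this density is local. The next lemma takes the place of a bound on the degrees.

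**Lemma 3.** *There is an absolute constant $C_1$ such that, for each fixed $\eta\in(0,1]$, with probability $1-O(\mathrm e^{-0.9\Lambda})$,*
$$\sum_{e\in E:\ e\ni u,\ s_e\le\delta}c_e\ \le\ \frac{C_1}{\delta}\,\mu_u\qquad\text{for all }u.\tag{6}$$

Write $\mathrm{depth}(u)$ for the length of the path in $F$ from $u$ to its root.

**Theorem 1.** *There is $D=O(\Lambda/\delta^6)$ such that, for each fixed $\eta\in(0,\eta_0]$,*
$$\Pr\Big(\max_u\mathrm{depth}(u)>D\Big)\le \mathrm e^{-0.8\Lambda}.$$

The idea is as follows. Along $\ell$ consecutive vertices of a path, we can shift money until some bid nearly vanishes, while each price changes only slightly. The supply noise absorbs these price changes. In one of the two possible directions, this costs only a constant factor in the density. The emptied edge can then be exchanged for a new root, and Lemma 3 bounds the total weight of the ways to undo this exchange.

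## 3 Locality of equilibria

At an exact equilibrium, define slacks using $y_i=\max_j(\log v_{ij}-q_j)$, and call an edge *tight* if its slack is zero. The following is a standard isolation argument in the spirit of [18].

**Lemma 4.** *Almost surely, the tight edges of $E^+$ form a forest, the equilibrium bids are unique, and every tight edge has a positive bid. For every $\gamma>0$, the probability that some slack lies in $(0,\gamma]$ is at most $N^3\gamma/\sigma$. This does not require (1).*

The *spending forest* $F^*$ consists of the edges of $E$ with positive equilibrium bids.

**Theorem 2.** *With high probability, every tree of $F^*$ has diameter $O(\sigma^{-6}\log^7Z)$.*

A short tree only protects a price against very small changes elsewhere, because larger changes rearrange the forest. The next theorem allows arbitrary changes, chosen after the noise is seen.

**Theorem 3.** *There is $r=O(\sigma^{-6}\log^7Z)$ such that, with high probability, the following holds for every good $j$. Consider any market with linear or QL buyers in which the radius-$r$ neighborhood of $j$ is the same, including its budgets, buyer types and valuations. Then every equilibrium of that market has the same price for $j$ and the same bids on $j$.*

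Consequently, $r$ rounds of communication along $E$, with no limit on message size, suffice to compute the exact equilibrium. If balls in $E$ grow polynomially, a single exact price can be computed in time $\mathrm{poly}(\sigma^{-1},\log Z)$.

**Remark.** Noise is necessary. Take $n$ linear buyers with unit budgets, where buyer $i$ has valuation $1$ for goods $i$ and $i+1$. All prices equal $n/(n+1)$, and $b_{i,i+1}=i/(n+1)=1-b_{ii}$. So $F^*$ is a path with $2n$ edges, and deleting the last buyer and the last good changes the first price.

With $\sigma=n^{-4}$, the solution of the equilibrium equations on this path changes each bid by $O(n^{-2}\sqrt{\log n})$ with high probability, so all bids stay positive. Hence the bound in Theorem 2 must grow polynomially in $1/\sigma$.

## 4 Exact computation

We follow $q^\eta$ as $\eta$ decreases. Its velocity is a weighted sum of electrical currents, so by (K3) it is controlled by the depth of $F$.

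**Lemma 5.** *On $\mathcal E$, for all $\eta\in(0,1]$,*
$$\Big\|\frac{dq^\eta}{d\eta}\Big\|_\infty\le\Big(\Lambda+\log\frac1\eta\Big)\Big(2+\max_u\mathbb E[\mathrm{depth}(u)\mid v]\Big).$$

Within $\ell_\infty$ distance $O(\eta)$, the Hessian of $\Psi_\eta$ changes only by a constant factor, as in matrix scaling [1, 7]. We make this bound global by quadratic extrapolation, the device used in [13].

**Algorithm 1.**

1. Set $\eta=\eta_0$ and $q=0$. Apply the map $T$ to $q$ a total of $O(\Lambda/\eta_0)$ times.
2. While $\eta>\mathrm e^{-2\Lambda}$, do the following.
   - Set $\eta\leftarrow\max\{\mathrm e^{-2\Lambda},(1-\frac1{100\Lambda D})\eta\}$. Then set $z=(q,y(q))$ and $\hat H=\nabla^2\Psi_\eta(z)$.
   - In $\Psi_\eta$, replace each exponential, whose current argument is $\hat t$, by the $C^2$ function that equals $\mathrm e^t$ on $[\hat t-1,\hat t+1]$ and is quadratic on either side. Call the result $\tilde\Psi$.
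   - Repeat $z\leftarrow z-\frac13\hat H^{-1}\nabla\tilde\Psi(z)$ a total of $O(\Lambda)$ times, solving each system to relative error $0.01$ in the $\hat H$-norm. Let $q$ be the price part of $z$.
3. Keep the edges $ij\in E^+$ for which $\log v_{ij}-q_j$ is within $\mathrm e^{-\Lambda}/2$ of buyer $i$'s maximum. Solve the equilibrium equations on this forest.

**Theorem 4.** *With high probability, Algorithm 1 returns the exact equilibrium prices and bids after $O(\sigma^{-6}\log^{10}Z)$ iterations. On a randomized PRAM with real arithmetic, including $\exp$ and $\log$, it uses work $\tilde O(\sigma^{-6}|E|)$ and depth $\tilde O(\sigma^{-6})$.*

**Cost per iteration.** After the sign of $y$ is reversed, $\hat H$ is an SDDM matrix: it is positive definite and diagonally dominant, with nonpositive off-diagonal entries. Peng and Spielman [21, Theorem 1.2] solve such a system to constant relative error in the matrix norm, with probability at least $1/2$. Their depth is polylogarithmic in the dimension and the condition number, and their work is the number of nonzeros times such a factor. We run $O(\Lambda)$ independent copies and keep the answer with the smallest value of the associated quadratic objective.

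## 5 Conclusions

Under small perturbations of valuations and supplies, linear and quasi-linear Fisher markets have local equilibria. These can be computed exactly with nearly linear work and polylogarithmic depth. The results are asymptotic, and we have not optimized the exponents or run experiments.

Two questions remain open. The first is whether noise in the individual valuations $\xi_{ij}$ suffices by itself. The second is whether the Laplacian solver can be replaced by simple price and bid updates, since our bound does not apply to unpreconditioned projected gradient.

## A Preliminaries

**Lemma 6.** *Let $W_l$ be at most $N$ independent Gaussians of variance $\sigma^2$, where the constant $+\infty$ is also allowed. Fix $\omega_l\in[0,1]$ and $\tau\in\mathbb R$, and put*
$$X^-=\sum_l\omega_l\mathbf 1\{W_l\ge\tau-2\delta\},\qquad X^+=\sum_l\omega_l\mathbf 1\{W_l>\tau+\delta\}.$$
*Then $X^-=O(X^++\Lambda)$ with probability at least $1-2\mathrm e^{-\Lambda}$.*

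*Proof.* Let $\bar\Phi$ be the standard Gaussian tail. On $(-\infty,2\sqrt\Lambda]$, the function $\log\bar\Phi$ is $3\sqrt\Lambda$-Lipschitz. For $x>2\sqrt\Lambda$, we have $\bar\Phi(x-3/\sqrt\Lambda)\le\mathrm e^{-\Lambda}$. Hence $\bar\Phi(x-3/\sqrt\Lambda)\le\mathrm e^9\bar\Phi(x)+\mathrm e^{-\Lambda}$ for all $x$, and so $\mathbb EX^-\le\mathrm e^9\,\mathbb EX^++1$.

By Chernoff's bounds, each of $X^-\le2\mathbb EX^-+\Lambda$ and $\mathbb EX^+\le2X^++8\Lambda$ fails with probability at most $\mathrm e^{-\Lambda}$. ∎

### A.1 Proof of Lemma 1

(1) Each function $y_i(\cdot)$ is nonincreasing and $1$-Lipschitz in $\ell_\infty$. The claim follows from (2).

(2) A buyer left without options is removed and assigned $y_i=-\infty$. A good left without buyers is removed and assigned price $0$.

Deleting a good lowers the functions $y_i(\cdot)$ and hence raises $T$. Lowering a budget lowers $T$. Iterating the new map from the old fixed point gives the comparisons of prices, and these give the comparisons of the $y_i$. When a budget is lowered, the remaining $y_i$ rise, so all leftovers $b_{i0}$ fall. Prices and leftovers sum to the total budget, so prices fall by at most $\Delta$ in total.

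(3) Prices sum to at most $NR$. On $\mathcal E$, all valuations lie in $[1/(2R),2R]$. Given $j$, choose an adjacent buyer $i$. Her best option receives her largest bid, which is at least $1/(NR)$. This option is either money or a good of price at least $1/(NR)$. Thus $v_{ij}/p_j\le2NR^2$, which gives $p_j\ge1/(4NR^3)$. The bounds on $q$ and $y$ follow from (1).

(4) For any fixed market, the same argument keeps the prices in a compact subset of $(0,\infty)^m$. Along a convergent subsequence, $y_i$ tends to the corresponding maximum, and bids with positive limiting slack tend to zero. So each limit point is an equilibrium, and equilibrium prices are unique. ∎

## B Equilibria as random forests

### B.1 Proof of Lemma 2

By Lemma 1(1), equation (5) defines a bijection from the triples satisfying (4) to the noise vectors $(\xi,\zeta)$.

To compute its Jacobian, let $b$ range freely and append the left-hand sides $\beta_i$ of (4) to the outputs. Replacing one bid of buyer $i$ by $\beta_i$ is a change of coordinates with unit Jacobian. So the extended map $(b,\theta,y)\mapsto(\xi,\zeta,\beta)$ has the same absolute Jacobian as the original map.

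After row $\zeta_j$ is multiplied by $p_j$, the derivative of the extended map is
$$\begin{pmatrix}\mathrm{Diag}(k)^{-1}&A^\top\\ A&-Q\end{pmatrix}.$$
Here $A$ is the unsigned vertex-edge incidence matrix of $E$, and $Q$ is diagonal with $Q_{jj}=p_j$ and $Q_{ii}=k_{i0}$. The Schur complement is $-(Q+A\,\mathrm{Diag}(k)A^\top)=-H$. The absolute Jacobian is therefore
$$\frac{\det H}{\prod_{e\in E}k_e\prod_{j\ge1}p_j}.$$
By (3), $\det H=\lambda^{m-n}\det M$. By (K1), the conditional probability of $F$ is $\mathrm{wt}(F)/\det M$. Multiplying these by the density of the noise gives the formula. ∎

### B.2 Proof of Lemma 3

We apply Lemma 6 at each vertex and for each $\tau\in\delta\mathbb Z$ with $|\tau|\le\Lambda+1$. By (1), all these applications and $\mathcal E$ hold together with probability $1-O(\mathrm e^{-0.9\Lambda})$. Note also that $\Lambda\le1/\delta$.

**Goods.** Let bars denote the $\eta$-equilibrium after good $j$ is deleted. It does not depend on $(\xi_{ij})_i$, and $\bar y\le y$. For another good $j'$, equation (2) and Jensen's inequality give
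$$\Big(\frac{\bar p_{j'}}{p_{j'}}\Big)^{1+1/\eta}=\sum_i\frac{b_{ij'}}{p_{j'}}\mathrm e^{(y_i-\bar y_i)/\eta}\ \ge\ \exp\Big(\sum_i\frac{b_{ij'}}{p_{j'}}\cdot\frac{y_i-\bar y_i}\eta\Big).$$
Hence $\sum_ib_{ij'}(y_i-\bar y_i)\le2(\bar p_{j'}-p_{j'})$. For a QL buyer, $\bar b_{i0}=b_{i0}\mathrm e^{(y_i-\bar y_i)/\eta}$ gives $b_{i0}(y_i-\bar y_i)\le\bar b_{i0}-b_{i0}$.

The remaining prices and leftovers increase by at most $p_j$ in total. Summing over the buyers who have an option other than $j$, we obtain $\sum_i(B_i-b_{ij})(y_i-\bar y_i)\le2p_j$. All other buyers have $B_i=b_{ij}$. Consequently,
$$\sum_{i:\ y_i>\bar y_i+\delta}B_i\ \le\ p_j+2p_j/\delta\ \le\ 3p_j/\delta.\tag{7}$$

Condition on all noise except $(\xi_{ij})_i$. Apply Lemma 6 with $W_i=\log v_{ij}-\bar y_i$ and $\omega_i=\min\{B_i\mathrm e^{-\tau},1\}$, and consider the grid point $\tau\in[q_j,q_j+\delta)$.

If $W_i>\tau+\delta$, then $y_i\ge\log v_{ij}-q_j>\bar y_i+\delta$. So (7) gives $X^+\le3/\delta$. If $s_{ij}\le\delta$, then $W_i\ge q_j-\delta\ge\tau-2\delta$. Since $c_{ij}\le2p_j\omega_i$, the sum in (6) is at most $2p_jX^-=O(p_j/\delta)$.

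**Buyers.** Now let bars refer to the market without buyer $i$. Then $\bar p\le p$ and $\sum_j(p_j-\bar p_j)\le B_i$. Condition on all noise except $(\xi_{ij})_j$. Use $W_j=\log v_{ij}-\bar q_j$ and $\omega_j=\min\{\bar p_j/B_i,1\}$, and consider $\tau\in[y_i,y_i+\delta)$.

If $W_j>\tau+\delta$, then $q_j>\bar q_j+\delta$, so $\bar p_j\le(p_j-\bar p_j)/\delta$. Hence $X^+\le1/\delta$. If $s_{ij}\le\delta$, then $W_j\ge\tau-2\delta$. Since $c_{ij}\le B_i\omega_j+p_j-\bar p_j$, the sum in (6) is at most $B_i(X^-+1)=O(B_i/\delta)$. ∎

### B.3 Proof of Theorem 1

Call a state $(F,\theta,y,b)$ *typical* if $\mathcal E$ and (6) hold and $s_e\le\alpha$ for all $e\in F$. Since $\eta\le\alpha/\Lambda$, an edge with $s_e>\alpha$ has
$$k_e\le R\,\mathrm e^{-\alpha/\eta}/\eta\le R(\Lambda/\alpha)\mathrm e^{-\Lambda}.$$
By (K2), Lemma 1(3), Lemma 3 and (1), the probability $\nu$ of an atypical state is $O(\mathrm e^{-0.9\Lambda})$.

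Fix a vertex $w$ and an integer $d\ge0$. We will show that, with $K=O(1/(\alpha\delta))$,
$$\Pr(\mathrm{depth}(w)\ge d+\ell,\ \text{typical})\ \le\ K\Pr(d\le\mathrm{depth}(w)<d+\ell).\tag{8}$$

Fix $F$ with $\mathrm{depth}(w)\ge d+\ell$, and fix $(\theta,y)$ for which some $b$ is typical. Number the positions on the path from $w$ to its root, starting at $0$. Positions $d,\dots,d+\ell-1$ contain $r=\ell/2$ goods $j_1,\dots,j_r$, and none of these positions is the root. Let $i_l$ be the buyer between $j_l$ and $j_{l+1}$. We call the $2r-2$ edges between $j_1$ and $j_r$ the *block*.

Put $\pi_l=\exp(\theta_{j_l})$. At a typical state, $|\log(p_{j_l}/\pi_l)|\le0.15$.

**Step 1: a direction.** We construct numbers $f_0=f_r=0$ and $f_1,\dots,f_{r-1}>0$, depending only on $F$ and $\theta$, such that
$$\sum_{l=1}^r\Big(\frac{f_l-f_{l-1}}{\pi_l}\Big)^2\le\sigma^2,\qquad f_h=2(\pi_h+\pi_{h+1})\ \text{ for some }h.\tag{9}$$

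Let $U_l=\sum_{l'\le l}\pi_{l'}^2$ and $V_l=\sum_{l'>l}\pi_{l'}^2$, and consider $2\le l\le r-2$. If $\max\{\pi_l^2,\pi_{l+1}^2\}>\sigma^2U_l/32$, then $\log(U_{l+1}/U_{l-1})\ge\sigma^2/64$. By Lemma 1(3) and (1), these logarithms sum to at most $2\log(U_r/U_1)\le2\Lambda$. So there are at most $128/\delta^2$ such indices. The symmetric bound holds for $V$.

Since $r\ge300/\delta^2$, some $h$ satisfies
$$\max\{\pi_h^2,\pi_{h+1}^2\}\le\frac{\sigma^2}{32}\min\{U_h,V_h\}.$$
Define $f_h$ as in (9). Let $f_l=f_hU_l/U_h$ for $l\le h$, and $f_l=f_hV_l/V_h$ for $l\ge h$. The sum in (9) then equals $f_h^2(1/U_h+1/V_h)\le\sigma^2$.

**Step 2: lines.** Let each buyer $i_l$ move $tf_l$ units of money from $j_l$ to $j_{l+1}$, with $\theta$ and $y$ fixed. This preserves (4) and partitions the bid vectors into parallel segments $b(t)$, $t_-<t<t_+$. At each end of a segment, some bid in the block tends to zero.

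Consider a segment containing a typical point $t_0$. The two block bids of $i_h$ sum to at most $p_{j_h}(t_0)+p_{j_{h+1}}(t_0)\le f_h$. They move at speed $f_h$ in opposite directions, so $t_+-t_-\le1$. By (9), the price $p_{j_l}$ moves at speed at most $\sigma\pi_l$. Therefore, on the whole segment,
$$3/4\le p_{j_l}(t)/\pi_l\le4/3.\tag{10}$$

In Lemma 2, the factors $k_e$ with $e\in F$ cancel. The other $k_e$ and the root weights do not depend on $t$. Thus $\rho(F,t)$ is proportional to $\psi(t)\chi(t)$, where
$$\psi(t)=\prod_{l=1}^r\frac{\varphi(\log(p_{j_l}(t)/\pi_l))}{p_{j_l}(t)},\qquad \chi(t)=\prod_{e\in\text{block}}\varphi(\xi_e(t)).$$

On $[3/4,4/3]$, the function $-(\log x)^2/(2\sigma^2)-\log x$ has second derivative at least $-3/\sigma^2$. So (9) gives $(\log\psi)''\ge-3$. Reversing the direction of $t$ if necessary, assume $\psi'(t_0)\ge0$. Then $\psi(t)\ge\mathrm e^{-3/2}\psi(t_0)$ on $[t_0,t_+)$.

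Let
$$J=\{t\ge t_0:\ t_+-t\ge\mathrm e^{-\alpha/\eta}(t_+-t_0)\}.$$
On $J$, a decreasing bid remains at least $\mathrm e^{-\alpha/\eta}$ times its value at $t_0$, because it is affine in $t$ and nonnegative at $t_+$. So its slack rises by at most $\alpha$. The slack of an increasing bid falls by at most $s_e(t_0)\le\alpha$.

By (5), each $\xi_e$ in the block therefore changes by at most $\alpha$. Since $|\xi_e(t_0)|\le\sigma\sqrt{2\Lambda}$, the value $\log\varphi(\xi_e)$ changes by at most $2\alpha/\delta=2/\ell$. Hence
$$\rho(F,t)\ge\mathrm e^{-4}\rho(F,t_0)\qquad\text{for }t\in J.\tag{11}$$

Block edges have slack at most $2\alpha\le\delta$ on $J$, so the set $\{e:s_e\le\delta\}$ is constant there. By (10), masses and capacities change by a factor of at most two. Thus, on $J$, (6) holds with $4C_1$ in place of $C_1$. Call this weaker condition $\mathcal A$. It does not involve $F$.

**Step 3: cutting.** For a block edge $e$, let $u_e$ be its endpoint closer to $w$. Obtain $F_e$ from $F$ by deleting $e$ and making $u_e$ a root. Define
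$$\Gamma_e=\mathbf 1_{\mathcal A}\,\mathbf 1\{s_e\le\delta\}\,c_e/\mu_{u_e}.$$

Choose $e$ whose bid vanishes at $t_+$, say $b_e(t)=f(t_+-t)$. By Lemma 2,
$$\rho(F_e,t)=\rho(F,t)\frac{g_{u_e}}{k_e}\ \ge\ \rho(F,t)\,\frac{\eta\,\mu_{u_e}(t)}{3f(t_+-t)}.$$
Bids never exceed capacities, so (10) gives $f(t_+-t_-)=\sup b_e\le2c_e(t)$. Also, $\int_J\eta\,dt/(t_+-t)=\alpha$. Together with (11), this yields
$$\int_J\Gamma_e\,\rho(F_e,t)\,dt\ \ge\ \frac{\alpha}{6\mathrm e^4}\,(t_+-t_-)\,\rho(F,t_0).$$
Such an edge exists for every typical $t_0$. Hence every segment satisfies
$$\int\mathbf 1\{\text{typical}\}\,\rho(F,t)\,dt\ \le\ \frac{6\mathrm e^4}{\alpha}\sum_{e\in\text{block}}\int\Gamma_e\,\rho(F_e,t)\,dt.\tag{12}$$

**Step 4: summation.** Integrate (12) over the parallel segments and over $(\theta,y)$, and sum over $F$. The map $(F,e)\mapsto(F_e,e)$ is injective, since $F$ is recovered by adding $e$ and removing the root mark in the tree of $w$. In $F_e$, the root of $w$ is $u_e$, and $d\le\mathrm{depth}(w)<d+\ell$.

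For a given image forest, all possible edges $e$ are incident to this root. By the definition of $\mathcal A$, their weights $\Gamma_e$ sum to at most $4C_1/\delta$ at every point $(\theta,y,b)$. This proves (8) with $K=24\mathrm e^4C_1/(\alpha\delta)$.

Finally, let $P_d=\Pr(\mathrm{depth}(w)\ge d)$. By (8), $P_{d+\ell}\le K(P_d-P_{d+\ell})+\nu$, that is,
$$P_{d+\ell}-\nu\le\frac K{K+1}(P_d-\nu).$$
Take $D=\ell\lceil(K+1)\Lambda\rceil=O(\Lambda/\delta^6)$. Then $P_D\le\nu+\mathrm e^{-\Lambda}$, and a union bound over $w$ completes the proof. ∎

## C Locality of equilibria

### C.1 Proof of Lemma 4

Around a cycle of tight edges, the alternating sum of the $\log v_e$ vanishes. For each fixed cycle this has probability zero. On a forest, bids are determined by their totals at the vertices other than $0$, so they are unique.

Suppose that $b_{ij}=0$ for some $ij\in E$. Then $q$ and $y$ coincide with those of the market without this edge, which do not depend on $\xi_{ij}$. Hence $\Pr(b_{ij}=0,\ s_{ij}\le\gamma)\le\gamma/\sigma$.

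Suppose instead that $b_{i0}=0$ for a QL buyer. Then $q$ and $y$ coincide with those of the market in which $i$ is linear. In that market, adding a constant to all $(\xi_{ij})_j$ leaves prices unchanged and adds the constant to $y_i$. The mean of this row is independent of the centered row and of the other noise, and its standard deviation is at least $\sigma/\sqrt N$. Since $s_{i0}=y_i$, we get $\Pr(b_{i0}=0,\ s_{i0}\le\gamma)\le\gamma\sqrt N/\sigma$.

A union bound gives the stated estimate. Letting $\gamma\to0$ shows that tight edges almost surely have positive bids. ∎

### C.2 Proof of Theorem 2

Fix a market satisfying the almost sure conclusions of Lemma 4, and let $\eta\to0$. By Lemma 1(4), $k_e\to\infty$ on tight edges and $k_e\to0$ on all others. By (K2), $F\subseteq F^*$ with probability tending to one.

Each tree of $F^*$ has at most one buyer whose money edge is tight, since two would create a cycle through $0$. So $g_u$ stays bounded at all but at most one vertex of each tree.

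Suppose that $F\subseteq F^*$ misses an edge $e\in F^*$. Adding $e$ merges two trees, and we remove the root mark from one of their roots that has bounded $g_u$. This multiplies the weight by $k_e/g_u\to\infty$. There are finitely many forests, so $F$ has edge set $F^*$ with probability tending to one.

A tree of diameter greater than $2D$ has depth greater than $D$ under every rooting. By Fatou's lemma and Theorem 1, $F^*$ contains such a tree with probability at most $\mathrm e^{-0.8\Lambda}$. In the original parameters, $D=O(\sigma^{-6}\log^7Z)$. ∎

### C.3 Proof of Theorem 3

Here we use the original parameters. With high probability, the following hold:

- All trees of $F^*$ have diameter at most $L=O(\sigma^{-6}\log^7Z)$, by Theorem 2.
- All positive slacks exceed some $\gamma=Z^{-O(1)}$, by Lemma 4.
- All prices exceed $\gamma$, by the argument for Lemma 1(3).

Fix a good $j$ and an even integer $r'\ge2$.

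**A sandwich.** We compare with extreme boundary conditions, as in [14]. Let $\mathcal M(z)$ consist of all vertices within distance $r'$ of $j$, together with one new linear buyer for each good $j'$ at distance exactly $r'$. This buyer values only $j'$ and has budget $z_{j'}$. She is absent if $z_{j'}=0$.

Take any market with the same radius-$(r'+1)$ neighborhood of $j$. Each of its equilibria restricts to an equilibrium of $\mathcal M(z)$, where $z_{j'}\in[0,NR]$ is the money that $j'$ receives from buyers at distance $r'+1$.

Let $p(t)$ be the prices of $\mathcal M(t\mathbf 1)$. By parts (2) and (4) of Lemma 1, the prices of $\mathcal M(z)$ lie between $p(0)$ and $p(NR)$. Moreover, each coordinate of $p(t)$ is nondecreasing and $N$-Lipschitz.

**The sandwich is narrow.** Let $c'$ be a large constant. For fixed $t\in[Z^{-c'},NR]$, the market $\mathcal M(t\mathbf 1)$ is a smoothed market with at most $2N$ vertices and range parameter $Z^{c'}$. Indeed, the valuation of a new buyer is irrelevant, so it may be regarded as perturbed. By Theorem 2, its trees have diameter at most $L'=O(\sigma^{-6}\log^7Z)$, except with probability $Z^{-c'}$. The value $L'$ does not depend on $r'$, and we choose $r'$ to be the least even integer with $r'\ge L+L'+2$.

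Let $j'$ be a good within distance $L+2$ of $j$. When the diameter bound holds, the tree of $j'$ contains no new buyer. Almost surely, all edges of $E$ leaving this tree have positive slack, and by continuity they keep it under small changes of $t$. The prices on the tree are then those of the submarket it induces, so $dp_{j'}/dt=0$. By Fubini's theorem,
$$\mathbb E\,[p_{j'}(NR)-p_{j'}(0)]\le NZ^{-c'}+N^2RZ^{-c'}.$$
For $c'$ large enough, Markov's inequality shows that this difference is below $\gamma^2/8$ for all such pairs $(j,j')$, with high probability.

**Exactness.** On these events, consider any modified market with the same radius-$(r'+1)$ neighborhood of $j$. Its log-prices within distance $L+2$ of $j$ differ from the original ones by less than $\gamma/2$. So, for buyers within distance $L+1$, all positive slacks remain positive.

Let $C$ be the original tree of $j$. No edge of $E$ leaving $C$ carries a bid in the modified market. Its equilibrium therefore restricts to an equilibrium of the submarket induced by $C$. That submarket has unique prices. It also has unique bids, because its tight edges form a forest. Both agree with the original ones, which proves the theorem with $r=r'+1$. ∎

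## D Exact computation

### D.1 Proof of Lemma 5

Since $H\succ0$, the minimizer of $\Psi_\eta$ is differentiable in $\eta$. Put $h_{ij}=s_{ij}/\eta=\log(B_i/b_{ij})$. Then $\dot b_{ij}=k_{ij}(h_{ij}-\dot q_j-\dot y_i)$. Differentiating the budget and clearance equations gives
$$H(\dot q,\dot y)=x,\qquad x_u=\sum_{e\in E^+:\ e\ni u}k_eh_e.$$

Fix a good $w$. Let $G_u=(M^{-1})_{wu}\ge0$ and $G_0=0$. These are the potentials of the unit current from $w$ to the ground, and $\sum_ug_uG_u=1$. Put $I_{ij}=k_{ij}(G_j-G_i)$. By (3), $H^{-1}=SM^{-1}S/\lambda$, so
$$\lambda\dot q_w=\sum_{e\in E^+}h_eI_e-(\lambda-1)\sum_iG_ix_i.\tag{13}$$

The entropy bound gives $\eta x_i\le B_i\log N$. Hence $(\lambda-1)x_i\le g_i\log N$, and the last term in (13) is at most $\log N$ in absolute value.

By (K3), $\sum_{e\in E}|I_e|\le\mathbb E[\mathrm{depth}(w)\mid v]$. The money edges carry a total current of at most $\sum_ig_iG_i\le1$. Let $\Lambda_\eta=\Lambda+\log(1/\eta)$. The edges with $h_e\le\Lambda_\eta$ thus contribute at most $\Lambda_\eta(1+\mathbb E[\mathrm{depth}(w)\mid v])$ to (13).

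For every other edge, $h_ek_e\le R\Lambda_\eta\mathrm e^{-\Lambda}$. Also, $G_u\le1/g_u\le12NR^3$ for all $u$. By (1), these edges and the term $\log N$ together contribute at most $\Lambda_\eta$. ∎

### D.2 Proof of Theorem 4

Let $Y(\eta)=\Pr(\max_u\mathrm{depth}(u)>D\mid v)$. Every conditional expected depth is at most $D+NY(\eta)$. By Theorem 1, Fubini's theorem and Markov's inequality,
$$\int_{\mathrm e^{-2\Lambda}}^{\eta_0}Y(\eta)\,\frac{d\eta}\eta\le\frac1{100\Lambda N}\tag{14}$$
except with probability $\mathrm e^{-0.7\Lambda}$. Assume (14) and $\mathcal E$. By Lemma 4, we may also assume that all positive equilibrium slacks exceed $\mathrm e^{-\Lambda}$.

**Following the path.** Let $\eta>\eta'$ be consecutive parameter values in Algorithm 1. By Lemma 5 and (14),
$$\|q^\eta-q^{\eta'}\|_\infty\le3\Lambda(D+2)(\eta-\eta')+0.03\,\eta\le\eta'/4.\tag{15}$$

We show by induction that $\|q-q^\eta\|_\infty\le\eta/8$ after each stage. Step 1 achieves this at $\eta_0$, by parts (1) and (3) of Lemma 1.

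At the start of the stage for $\eta'$, (15) gives $\|q-q^{\eta'}\|_\infty\le\eta'/2$. The same bound holds for $y(q)$, because this map is $1$-Lipschitz. So the argument of every exponential at the minimizer $z^*$ of $\Psi_{\eta'}$ is within $1$ of its current value. Consequently,
$$\nabla\tilde\Psi(z^*)=0,\qquad \hat H/3\preceq\nabla^2\tilde\Psi(z)\preceq3\hat H\quad\text{for all }z.$$

An exact step contracts $\|z-z^*\|_{\hat H}$ by the factor $8/9$. The solver error adds at most $0.01\|z-z^*\|_{\hat H}$, so each actual step contracts by $0.9$.

The matrix $\hat H$ is within a factor of $3$ of $H$. By (3) and Lemma 1(3), its eigenvalues lie between $\mathrm e^{-O(\Lambda)}$ and $\mathrm e^{O(\Lambda)}$. Hence $O(\Lambda)$ steps restore the invariant.

**Recovery.** We read off the tight edges, as in [5]. At the final value $\eta=\mathrm e^{-2\Lambda}$, Lemma 1(4), Lemma 5 and the trivial bound $\mathrm{depth}\le N$ give
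$$\|q-\log p^*\|_\infty\le\frac\eta8+(N+2)\int_0^\eta\Big(\Lambda+\log\frac1t\Big)dt<\frac{\mathrm e^{-\Lambda}}8 .$$
Step 3 therefore keeps exactly the tight edges of $E^+$, and these form a forest.

Tightness determines all price ratios within a tree of this forest. The scale is fixed by $p_0=1$ in the tree containing $0$. In each other tree, it is fixed by equality of total price and total budget. The bids are then signed sums over subtrees. Standard parallel connectivity and tree contraction compute these quantities with nearly linear work and polylogarithmic depth.

**Total cost.** Step 1 takes $O(\Lambda/\eta_0)=O(D)$ iterations. Step 2 has $O(\Lambda^2D)$ stages of $O(\Lambda)$ iterations each. The total is $O(\Lambda^3D)=O(\sigma^{-6}\log^{10}Z)$ in the original parameters.

Each iteration makes a constant number of passes over $E^+$ and solves at most one SDDM system, of condition number $\mathrm e^{O(\Lambda)}$. By [21] and the repetition described in §4, all solves succeed with high probability, each with work $\tilde O(|E|)$ and depth $\tilde O(1)$. ∎
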